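\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Flexible Consensus on Spatial Agendas:\\ Stability Characterizes the Finite Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A profile exhibits \emph{Flexible Consensus} around a ranking if rankings closer to this center are at least as frequent as rankings farther from it. The center is then known to agree with the majority rule and with all scoring rules. The condition can be stated for any agenda of yes/no issues. We determine when it ensures stability on \emph{spatial} agendas, in which voters are points of an open convex set and the issues are distinct, equally weighted hyperplanes that cut this set.

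We prove a dichotomy. If the agenda is isomorphic to the one formed by the mirrors of a finite reflection group, then the center of every Flexible Consensus has a weak majority on each issue and is selected by every distance-based rule. On any other spatial agenda, there is a Flexible Consensus whose center loses a majority vote and is selected by no distance-based rule. The same class consists of exactly those spatial agendas on which the median (Kemeny) rule is the maximum-likelihood rule in Mallows' model at all noise levels. The main step is a rigidity theorem: a hyperplane arrangement in which the number of regions at each distance from a region does not depend on that region is combinatorially a reflection arrangement.

For rational hyperplanes and a rational polyhedron of voters, we show how to decide stability in polynomial time. We also determine the stable domains of Euclidean and linear preferences over generic alternatives.

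\medskip\noindent JEL classification number: D71

\noindent\textbf{Keywords}: flexible consensus, judgment aggregation, spatial voting, reflection groups.
\end{abstract}

\section{Introduction}

Mahajne, Nitzan and Volij \cite{MNV} introduced \emph{level-1 consensus}, a condition on the frequencies of the rankings in a profile. Nitzan, Nitzan and Segal-Halevi \cite{NNS} found it to be very rare and proposed the weaker \emph{Flexible Consensus}: of two rankings at different inversion distances from a center $\succ_0$, the closer one is at least as frequent. They proved that under this condition:
\begin{itemize}
\item Every pairwise comparison made by $\succ_0$ has a weak majority, so its top alternative is a weak Condorcet winner;
\item No scoring rule reverses a comparison made by $\succ_0$.
\end{itemize}
The condition mentions only distances and frequencies, so it makes sense whenever a group has to settle logically connected yes/no issues. Its consequences, however, are proved by exchanging two alternatives, an operation that is special to rankings. This raises two questions:
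\begin{enumerate}
\item In which collective decision problems does consensus ensure stability?
\item Can these problems be recognized efficiently?
\end{enumerate}

Characterizations of the first kind are central to judgment aggregation \cite{DH,NP}. For example, the agendas on which majority voting is consistent for \emph{all} profiles are the median spaces \cite{NP}. For frequencies that decrease with distance, the work we know of keeps the set of rankings fixed and varies the level of consensus \cite{Pol}, the rule \cite{CS}, or the metric \cite{CPS}. Here we vary the agenda. We work in the spatial model, where a voter's answer on each issue depends on which side of a hyperplane she lies. This model includes unrestricted rankings, as well as Euclidean and linear preferences over generic alternatives (compare \cite{Gra}).

We settle the first question for all spatial agendas (Theorem \ref{thm:main}). Flexible Consensus ensures stability exactly when the agenda is isomorphic to the one formed by the mirrors of a finite reflection group. The stable spatial agendas are therefore the products of agendas from four infinite families, of which rankings are one, and six exceptional agendas. Replacing the majority rule by any distance-based rule leaves the class unchanged. The theorem also gives the exact spatial scope of Young's interpretation of the Kemeny rule as a maximum-likelihood rule \cite{You}, which is known to extend to sufficiently symmetric spaces \cite{Piv}.

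That reflections are sufficient follows from a classical pairing argument (see \cite{EP}), the one used for rankings in \cite{MNV,NNS}. The new part is necessity. Stability only tells us that every view has the same \emph{number} of views at each distance, and we must build a group from these numbers (Theorem \ref{thm:rigid}). The closest results we know of assume more. Marc \cite{Mar1} characterizes reflection arrangements among graphs that are assumed to have a mirror symmetry for every issue, and in \cite{Mar2} he classifies the vertex-transitive isometric subgraphs of hypercubes of degree three. Other characterizations assume that the regions are congruent \cite{EKR,Cox}. We assume no symmetry, no congruence and no bound on the dimension.

The second question has a positive answer for rational data (Theorem \ref{thm:alg}), although the number of views can be exponential. In Section \ref{sec:examples} we apply the classification to restricted preference domains. We also show there that it does not extend to all non-spatial agendas.

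\section{Definitions}

There are $m\ge1$ issues. An \emph{agenda} is a set $X\subseteq\{+,-\}^m$ of feasible \emph{views}, in which every issue takes both values and no two issues always agree or always disagree. Two agendas are \emph{isomorphic} if they differ only by renaming issues and exchanging $+$ with $-$ on some issues. The \emph{distance} $d(x,z)$ is the number of issues on which $x$ and $z$ differ. Views at distance $1$ are \emph{neighbors}; this defines the \emph{graph} of $X$.

\begin{definition}
Let $\Omega\subseteq\R^D$ be open and convex. Let $h_1,\dots,h_m$ be non-constant affine functions whose zero sets $H_1,\dots,H_m$ are distinct hyperplanes, each meeting $\Omega$. The corresponding \emph{spatial agenda} consists of the sign vectors of $(h_1(v),\dots,h_m(v))$, where $v\in\Omega$ lies on none of the hyperplanes. The points that give a view form its \emph{region}.
\end{definition}

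\begin{definition}
Let $W$ be a nontrivial finite group generated by orthogonal reflections of $\R^D$. Take $\Omega=\R^D$, and take as hyperplanes the mirrors of all reflections in $W$. An agenda isomorphic to one obtained in this way is a \emph{reflection agenda}.
\end{definition}

By the classification of finite reflection groups \cite{Hum}, a reflection agenda splits into logically independent blocks of types $A_r$, $B_r$, $D_r$, $I_2(k)$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ and $H_4$. For example, let $v_1,\dots,v_K$ be a voter's utilities from $K$ projects. The issues ``is $v_i>v_j$?'' give type $A_{K-1}$: the views are the rankings and $d$ is the inversion distance. Adding the issues ``is $v_i+v_j>0$?'' gives $D_K$, and adding also ``is $v_i>0$?'' gives $B_K$.

A \emph{profile} $\pi$ is a nonempty list of views, one per voter. We write $\mu_\pi(z)$ for the number of voters with view $z$.

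\begin{definition}[\cite{MNV,NNS}, for rankings]
A profile $\pi$ exhibits \emph{Flexible Consensus} around the \emph{center} $x\in X$ if, for all $z,z'\in X$,
\[
d(x,z)<d(x,z')\quad\text{implies}\quad \mu_\pi(z)\ge\mu_\pi(z').
\]
It exhibits \emph{level-1 consensus} around $x$ if the implication holds with $\le$ in place of $<$, and $\mu_\pi$ is not constant.
\end{definition}

\begin{definition}
An agenda is \emph{stable} if, whenever a profile exhibits Flexible Consensus around a view $x$, on every issue at least half of the voters agree with $x$.
\end{definition}

For a strictly increasing function $g:\{0,\dots,m\}\to\R$, the \emph{distance-based rule} with cost $g$ selects all $x\in X$ that minimize $\sum_z\mu_\pi(z)\,g(d(x,z))$. The choice $g(t)=t$ gives the \emph{median rule}, which for rankings is the Kemeny rule. A rule \emph{respects} a notion of consensus if every center of such a consensus is among the selected views.

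In \emph{Mallows' model} \cite{Mal} with center $x$ and parameter $\phi\in(0,1)$, each voter independently holds the view $z$ with probability $\phi^{d(x,z)}/Z_x(\phi)$, where
\[
Z_x(\phi):=\sum_{z\in X}\phi^{d(x,z)}.
\]
The agenda is \emph{distance-degree regular} if the polynomial $Z_x$ is the same for all $x\in X$. That is, for every $k$, all views have equally many views at distance $k$.

We use two standard properties of spatial agendas. First, a generic segment between two regions crosses the separating hyperplanes one at a time. So the graph of $X$ is connected, and its path metric is $d$.

Second, for $p\in\Omega$ let $J(p)$ be the set of issues whose hyperplanes contain $p$. Moving slightly from $p$ toward the region of $z$ produces a view $p\circ z$. It agrees with $z$ on $J(p)$ and has the sign of $h_e(p)$ on every other issue $e$. Put $X_p:=\{p\circ z:z\in X\}$. Comparing issue by issue gives
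\begin{equation}\label{eq:gate}
d(y,z)=d(y,p\circ z)+d(p\circ z,z)\qquad(y\in X_p,\ z\in X).
\end{equation}
Moving from $p$ in the opposite direction shows that each $y\in X_p$ has an \emph{opposite} $\bar y\in X_p$, which differs from $y$ exactly on $J(p)$.

\section{The Agendas on Which Consensus Ensures Stability}

\begin{theorem}\label{thm:main}
For a spatial agenda $X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $X$ is stable.
\item[(b)] At least one distance-based rule respects Flexible Consensus.
\item[(c)] Every distance-based rule respects Flexible Consensus.
\item[(d)] Every distance-based rule respects level-1 consensus.
\item[(e)] For every $\phi\in(0,1)$ and every profile, the maximum-likelihood centers in Mallows' model are exactly the views selected by the median rule.
\item[(f)] $X$ is distance-degree regular.
\item[(g)] $X$ is a reflection agenda.
\end{enumerate}
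If these conditions fail, then some profile exhibits Flexible Consensus around a view $x$, although a strict majority opposes $x$ on some issue and no distance-based rule selects $x$.
\end{theorem}

Lemma \ref{lem:refl} gives (g)$\Rightarrow$(a). Lemma \ref{lem:witness} gives (a)$\Rightarrow$(f), (b)$\Rightarrow$(f) and the last assertion. Lemma \ref{lem:rules} shows that (c), (d) and (e) are equivalent to (f), and (c)$\Rightarrow$(b) is trivial. The remaining implication, (f)$\Rightarrow$(g), is proved in Section \ref{sec:rigid}.

\subsection{Reflection agendas are stable}

Both stability properties of \cite{NNS} extend to reflection agendas. Recall that $W$ permutes the regions simply transitively. Fix a region $C$ and a vector $S$ in its closure, and give the view $z$ with region $wC$ the \emph{score vector} $S_z:=wS$. For rankings, $S_z$ lists the scores that a positional scoring rule awards on the ballot $z$.

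\begin{lemma}\label{lem:refl}
On a reflection agenda, let $\pi$ exhibit Flexible Consensus around $x$. Then:

(1) On every issue, at least half of the voters agree with $x$.

(2) For every $S$, the total $\sum_z\mu_\pi(z)S_z$ lies in the closure of the region of $x$.
\end{lemma}

\begin{proof}
Fix an issue $e$ and let $\sigma$ be the reflection in $H_e$. It is an automorphism of the graph that exchanges the two sides of $e$. Let $z$ disagree with $x$ on $e$. A shortest path $x=z_0,\dots,z_k=z$ crosses $H_e$ at some step, where $z_{i+1}=\sigma z_i$. The path $z_0,\dots,z_i,\sigma z_{i+2},\dots,\sigma z_k$ is shorter by one. So $d(x,\sigma z)<d(x,z)$, and hence $\mu_\pi(\sigma z)\ge\mu_\pi(z)$. Summing over these $z$ proves (1).

For (2), let $\alpha$ be a normal to $H_e$ that points toward $x$. For the same $z$ we have $\langle\alpha,S_{\sigma z}\rangle=-\langle\alpha,S_z\rangle\ge0$. Thus each pair $\{z,\sigma z\}$ makes a nonnegative contribution to the inner product of $\alpha$ with the total.
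\end{proof}

\subsection{Stability forces regularity}

The next lemma is where flexibility matters: one profile can exhibit Flexible Consensus around each of two neighbors. The counting identity in its proof is familiar from the theory of distance-balanced graphs \cite{KMMM}.

\begin{lemma}\label{lem:witness}
Suppose that the graph of $X$ is connected and $X$ is not distance-degree regular. Then there are neighbors $x,y$ and a profile with Flexible Consensus around $x$ such that a strict majority sides with $y$ against $x$, and every distance-based rule gives $y$ a smaller total cost than $x$.
\end{lemma}

\begin{proof}
Choose neighbors $x,y$ with $Z_x\ne Z_y$, and let $e$ be the issue on which they differ. Define
\[
A_j:=|\{z:z_e=x_e,\ d(x,z)=j\}|,\qquad B_j:=|\{z:z_e=y_e,\ d(y,z)=j\}|.
\]
Then $Z_x=\sum_j(A_j+\phi B_j)\phi^j$ and $Z_y=\sum_j(B_j+\phi A_j)\phi^j$. So there is a least $k$ with $A_k\ne B_k$, and $k\le m-1$. By symmetry, assume $A_k<B_k$.

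Take one voter for each view counted by $A_0,\dots,A_k,B_0,\dots,B_k$. This profile contains every view within distance $k$ of $x$, and no view at distance more than $k+1$. Hence it exhibits Flexible Consensus around $x$. On issue $e$, the view $x$ loses by $B_k-A_k$ votes. For any cost $g$, the total cost of $x$ exceeds that of $y$ by
\[
\sum_{j\le k}\bigl(g(j+1)-g(j)\bigr)(B_j-A_j)=\bigl(g(k+1)-g(k)\bigr)(B_k-A_k)>0.\qedhere
\]
\end{proof}

The failure is not an artifact of ties. Take $M$ copies of this profile, and add $m-d(x,z)$ voters with view $z$ for each $z$. Closer views are now strictly more frequent, so $x$ is the only center. For large $M$, it still loses the vote on $e$.

\begin{lemma}\label{lem:rules}
If the graph of $X$ is connected, then each of (c), (d) and (e) is equivalent to (f).
\end{lemma}

\begin{proof}
(f)$\Rightarrow$(c). Let $x$ be a center. List the views by increasing distance from $x$, breaking ties by decreasing frequency. The frequencies weakly decrease along this list. For any other $y$, the numbers $g(d(y,z))$ are a rearrangement of the numbers $g(d(x,z))$. By the rearrangement inequality, the total cost of $y$ is at least that of $x$.

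(c)$\Rightarrow$(d). Every level-1 consensus is a Flexible Consensus.

(d)$\Rightarrow$(f). Give every view $M$ voters and give $x$ one more. This is a level-1 consensus around $x$. Apply the rule with $g(t)=-\phi^t$ and let $M\to\infty$. We get $Z_x(\phi)\ge Z_y(\phi)$ for all $x,y\in X$ and all $\phi\in(0,1)$.

(f)$\Rightarrow$(e). The likelihood of $x$ is $\phi^{\sum_z\mu_\pi(z)d(x,z)}$ divided by a number that does not depend on $x$.

(e)$\Rightarrow$(f). Take two voters whose views $x,y$ are neighbors. The median rule selects both views. So their likelihoods, $\phi/Z_x(\phi)^2$ and $\phi/Z_y(\phi)^2$, are equal for all $\phi$. Now use connectivity.
\end{proof}

\section{Regularity Forces a Reflection Group}\label{sec:rigid}

\begin{theorem}\label{thm:rigid}
Every distance-degree regular spatial agenda is a reflection agenda.
\end{theorem}

The proof takes four steps. The idea is to measure an angle by the fraction of views that it contains. Regularity turns out to prescribe all these angles. A counting version of the area formula for spherical triangles then leaves only the triangles of reflection groups. Throughout the section, $X$ is spatial and distance-degree regular.

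\subsection{The hyperplanes have a common point}

\begin{lemma}\label{lem:corner}
In every spatial agenda there are $p\in\Omega$ and $y\in X_p$ such that $y$ is the only view $z$ with $p\circ z=y$.
\end{lemma}

This is a form of the existence of corners, studied by Knauer and Marc \cite{KM}. Appendix \ref{app:corner} gives a direct proof.

\begin{lemma}\label{lem:central}
Some point of $\Omega$ lies on all the hyperplanes.
\end{lemma}

\begin{proof}
Take $p$ and $y$ from Lemma \ref{lem:corner}, and put $J=J(p)$. Let $\delta$ be the maximum of $d(p\circ z,z)$, attained at $z^*$. By \eqref{eq:gate}, the opposite of $p\circ z^*$ is at distance $|J|+\delta$ from $z^*$.

Suppose that $\delta>0$. We have $d(\bar y,y)=|J|$. Every view $z\ne y$ has $p\circ z\ne y$, so \eqref{eq:gate} gives $d(\bar y,z)\le|J|-1+\delta$. Thus no view is at distance $|J|+\delta$ from $\bar y$, contrary to regularity.

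Hence $\delta=0$ and $X=X_p$. Since every issue takes both values, $J$ contains all issues.
\end{proof}

Move the origin to this point. Every region of the arrangement in $\R^D$ is a cone, and so it meets $\Omega$. We may therefore replace $\Omega$ by the whole space and factor out the intersection of the hyperplanes. From now on, the $h_e$ are linear functions on $\R^r$ with no common zero other than $0$. In particular, $X=-X$.

The neighbors of a view correspond to the facets of its region. A region has at least $r$ facets, with equality exactly when it is a simplicial cone. By a theorem of Shannon \cite{Sha}, every arrangement of this kind has a simplicial region. All views have equally many neighbors, so \emph{all regions are simplicial}.

\subsection{Every pencil divides the views equally}

A \emph{flat} is an intersection of some of the hyperplanes. A \emph{pencil} is the set of all hyperplanes that contain a given flat of codimension two. A pencil of $k$ hyperplanes cuts the space into $2k$ \emph{sectors}.

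\begin{lemma}\label{lem:sector}
Each sector of a pencil of $k$ hyperplanes contains the regions of exactly $|X|/(2k)$ views.
\end{lemma}

\begin{proof}
Take a point $p$ of the flat that lies on no hyperplane outside the pencil. Then $X_p$ is a cycle $y_1,\dots,y_{2k}$, with one view in each sector, and $d(y_i,y_j)$ is the distance along this cycle. The region of $z$ lies in the $j$th sector exactly when $p\circ z=y_j$. Put
\[
u_j(\phi):=\sum_{z:\ p\circ z=y_j}\phi^{d(y_j,z)}.
\]
By \eqref{eq:gate},
\[
Z_{y_i}(\phi)=\sum_{j=1}^{2k}\phi^{d(y_i,y_j)}u_j(\phi)\qquad(i=1,\dots,2k).
\]
The matrix $(\phi^{d(y_i,y_j)})$ has equal row sums. It is invertible for small $\phi$, being the identity at $\phi=0$.\footnote{This is the Varchenko matrix of the pencil \cite{Var}. Koizumi and Liu \cite{KL} also combine such matrices with \eqref{eq:gate}, in order to compute the magnitude of an arrangement.} The left side does not depend on $i$, so the $u_j(\phi)$ are all equal for small $\phi$. They are polynomials, so they are also equal at $\phi=1$.
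\end{proof}

\subsection{Triangles around a flat have the same type}

Let $L$ be a flat of codimension three. The hyperplanes containing $L$ trace great circles on the unit sphere of $\R^r/L$. The cells cut out by these circles are triangles. Indeed, each cell comes from the tangent cone of a simplicial region at a generic point of $L$. The \emph{type} of a triangle is the unordered triple $(a,b,c)$ that counts the circles through each of its three corners.

\begin{lemma}\label{lem:angle}
Every such triangle satisfies $\frac1a+\frac1b+\frac1c>1$.
\end{lemma}

\begin{proof}
Let the sides lie on the hyperplanes of the issues $e,e',e''$, oriented to be positive on the triangle. Choose $z$ uniformly from $X$. Suppose that $a$ circles pass through the corner where $e$ and $e'$ meet. They correspond to a pencil, and none of them cuts the triangle. So the set where $h_e>0$ and $h_{e'}>0$ is one sector of this pencil, and so is its negative. By Lemma \ref{lem:sector}, $\Pr[z_e=z_{e'}]=1/a$. The same holds at the other corners.

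Three signs contain three equal pairs if they all agree, and one equal pair otherwise. Taking expectations,
\[
\frac1a+\frac1b+\frac1c=1+2\Pr[z_e=z_{e'}=z_{e''}].
\]
The last probability is positive, since the triangle contains a region.
\end{proof}

\begin{lemma}\label{lem:rank3}
Suppose that finitely many great circles cut the sphere into triangles, each satisfying $\frac1a+\frac1b+\frac1c>1$. Then all the triangles have the same type.
\end{lemma}

This follows from Euler's formula and a count of pairs of circles; see Appendix \ref{app:rank3}.

\subsection{Constructing the group}

The graph of $X$ is the graph of the zonotope $\sum_e[-\nabla h_e,\nabla h_e]$. The two-dimensional faces of this polytope are bounded by the cycles of regions around the codimension-two faces of the arrangement \cite{BLSWZ}. The $2$-skeleton of a polytope is simply connected. So every closed walk in the graph can be reduced to a point by inserting and deleting backtracking steps and these cycles.

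Color the $r$ extreme rays of one region with $1,\dots,r$. On passing to a neighbor, $r-1$ rays remain, and we give the new ray the color of the lost ray. On a walk around a codimension-two face, $r-2$ rays remain and the other two colors alternate. The walk has even length, so it restores the original coloring. Hence every region receives a well-defined coloring.

Let $s_ix$ be the neighbor of $x$ across the facet that omits the ray of color $i$. Then $s_i$ is an involution of $X$. For $i\ne j$, let $k_{ij}(x)$ be the number of hyperplanes containing the face of $x$ spanned by the rays of the other $r-2$ colors. Applying $s_i$ and $s_j$ alternately walks around this face and returns to $x$ after $2k_{ij}(x)$ steps.

\begin{lemma}\label{lem:const}
The number $k_{ij}(x)$ does not depend on $x$.
\end{lemma}

\begin{proof}
It is unchanged by $s_i$ and $s_j$, which keep the face that defines it. Let $l$ be a third color. The regions of $x$ and $s_lx$ share the face spanned by the rays with colors other than $i,j,l$. This face spans a flat $L$ of codimension three. The two regions determine triangles around $L$, whose types are the triple $(k_{ij},k_{il},k_{jl})$ evaluated at $x$ and at $s_lx$. By Lemmas \ref{lem:angle} and \ref{lem:rank3}, these types are equal as multisets. Since $s_l$ changes neither $k_{il}$ nor $k_{jl}$, it does not change $k_{ij}$. The claim follows by connectivity.
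\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
By Lemma \ref{lem:const}, the Coxeter group
\[
W=\langle s_1,\dots,s_r\mid s_i^2=1,\ (s_is_j)^{k_{ij}}=1\rangle
\]
acts on $X$, and the action is transitive by connectivity. A word that fixes a view describes a closed walk. This walk reduces to a point through backtracking steps and cycles around codimension-two faces, and these spell the defining relations of $W$. So the word is trivial in $W$. It follows that $W$ is finite and that the graph of $X$ is its Cayley graph. (Marc \cite{Mar1} uses simple connectivity in the same way.)

Every finite Coxeter group is a finite reflection group, and the graph of the regions of its mirrors is this same Cayley graph \cite{Hum,BLSWZ}. Finally, the graph of a spatial agenda determines the agenda up to isomorphism. Indeed, every issue separates some pair of neighbors $x,y$, and its two sides are $\{z:d(x,z)<d(y,z)\}$ and the complement of this set.
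\end{proof}

This also completes the proof of Theorem \ref{thm:main}.

\section{Algorithm for Detecting Stable Agendas}\label{sec:alg}

Theorem \ref{thm:main} leads to a test that does not enumerate the views. Suppose that the hyperplanes have a common point. A \emph{forbidden triple} consists of three open half-spaces, bounded by three different hyperplanes of the agenda, whose intersection is empty.

For an issue $e$, we define a permutation $\sigma_e$ of the $2m$ half-spaces. In each pencil that contains $H_e$, flip the cycle of sectors about $H_e$: the $j$th sector on one side is exchanged with the $j$th sector on the other, counting from the same half of $H_e$. This permutes the half-spaces of the pencil and exchanges the two sides of $H_e$. Every other hyperplane lies in exactly one such pencil, so $\sigma_e$ is well defined. A sign vector is a choice of one half-space for each issue, so $\sigma_e$ acts on $\{+,-\}^m$, and it preserves distances.

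\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1.} Detection of a stable spatial agenda

\smallskip
INPUT: A spatial agenda, given by rational affine functions $h_1,\dots,h_m$ and by finitely many strict rational linear inequalities that define $\Omega$.

\smallskip
OUTPUT: ``Stable'' or ``Unstable''.

\smallskip
ALGORITHM:
\begin{enumerate}
\item If no point of $\Omega$ lies on all the hyperplanes, return ``Unstable''.
\item Choose a view $x$. Let $\alpha_e$ be a normal to $H_e$ that points toward $x$, and let $r$ be the rank of $\alpha_1,\dots,\alpha_m$.
\item Let $\Delta$ be the set of issues $e$ for which $\alpha_e$ is not a positive combination of two other normals. If $|\Delta|\ne r$, return ``Unstable''.
\item If $\sigma_e$ permutes the forbidden triples for every $e\in\Delta$, return ``Stable''. Otherwise, return ``Unstable''.
\end{enumerate}
\end{minipage}}

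\begin{theorem}\label{thm:alg}
Algorithm 1 decides whether its input agenda is stable, in time polynomial in the size of the input.
\end{theorem}

\begin{proof}
Step 1 is a linear feasibility problem. In Step 2, a direction that lies in none of the hyperplanes can be found among the vectors $(1,t,\dots,t^{D-1})$ with $t=0,\dots,mD$. Steps 3 and 4 require linear algebra on $O(m^3)$ triples of normals, sorting the pencils, and $O(rm^3)$ comparisons.

Suppose that $X$ is stable. It passes Step 1 by Theorem \ref{thm:main} and Lemma \ref{lem:central}. The data in the later steps depend only on $X$ and $x$. The rank $r$ is the least number of neighbors of a view. The forbidden triples are the sign patterns on three issues that occur in no view. They determine $\Delta$, the pencils, and the cyclic orders of the sectors. By Theorem \ref{thm:main}, we may therefore assume that the hyperplanes are the mirrors of a reflection group.

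A positive root $\beta$ that is not simple has $\langle\beta,\alpha\rangle>0$ for some simple root $\alpha$. It is then a positive combination of $\alpha$ and the reflection of $\beta$ in $\alpha^\perp$, which is also a positive root \cite{Hum}. So $\Delta$ consists of the $r$ simple roots. Each $\sigma_e$ is induced by an actual reflection, so Step 4 succeeds.

Conversely, suppose that the algorithm returns ``Stable''. Let $\widetilde X\supseteq X$ be the set of sign vectors that contain no forbidden triple. Reversing the sign of $x$ on an issue outside $\Delta$ creates a forbidden triple. Since $x$ has at least $r$ neighbors in $X$, its neighbors in $\widetilde X$ are exactly the $r$ views obtained by reversing an issue of $\Delta$.

For $e\in\Delta$, the region of $x$ has a facet on $H_e$. In every pencil that contains $H_e$, it thus lies in a sector bounded by $H_e$. Hence $\sigma_ex$ is the neighbor of $x$ across $e$.

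The group generated by these $\sigma_e$ acts on $\widetilde X$ by isometries. By the previous paragraph, the orbit of $x$ is its connected component $Y$ in $\widetilde X$, and every point of $Y$ has exactly $r$ neighbors in $Y$. Now $X$ is a connected subset of $Y$ in which every view has at least $r$ neighbors. So $X=Y$. Thus $X$ has a transitive group of isometries, so it is distance-degree regular, and it is stable by Theorem \ref{thm:main}.
\end{proof}

\section{Restricted Domains and Examples}\label{sec:examples}

\subsection{Euclidean and linear preferences}

Let the $K\ge3$ alternatives be points $a_1,\dots,a_K\in\R^D$. A voter $v\in\R^D$ has \emph{Euclidean} preferences if she ranks them by $\|v-a_i\|$, and \emph{linear} preferences if she ranks them by $\langle v,a_i\rangle$. The issues are the pairs of alternatives and $d$ is the inversion distance. Consensus is defined relative to the domain: only the frequencies of feasible rankings are compared.

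\begin{proposition}
For almost every choice of $a_1,\dots,a_K$:

(1) The Euclidean domain is stable if and only if $K\le D+1$.

(2) For $D\ge2$, the linear domain is stable if and only if $K\le D+1$ or $D=2$.
\end{proposition}

\begin{proof}
For almost every choice, the $\binom K2$ hyperplanes are distinct, so the agendas are spatial. If $K\le D+1$, the points are affinely independent. Every ranking is then feasible in both models, and we get type $A_{K-1}$.

Now let $K\ge D+2$. Generic points do not lie on a common sphere, so their bisectors have no common point. By Theorem \ref{thm:main} and Lemma \ref{lem:central}, the Euclidean domain is unstable.

For linear preferences with $D=2$, we have $\binom K2$ lines through the origin, which give a reflection agenda of type $I_2(\binom K2)$. For $D\ge3$, the differences $a_i-a_j$ generically span $\R^D$, and three of them are dependent only if they come from one triple of alternatives. So all pencils have size $2$ or $3$, and every hyperplane lies in exactly $K-2$ pencils of size $3$. As noted in Section \ref{sec:alg}, the rank and the pencils are determined by the agenda. If the agenda were stable, its group would therefore have rank $D$, and all its components would be of types $A$, $D$ or $E$.

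Such a component, of rank $\rho$ and Coxeter number $h$, has $\rho h/2$ mirrors, each lying in $h-2$ pencils of size $3$ \cite[Ch.~V, \S6.2 and Ch.~VI, \S1.11]{Bou}. Thus $h=K$ in every component, and $\binom K2=DK/2$. This gives $K=D+1$, a contradiction.
\end{proof}

\subsection{Flexibility can destroy stability}

Each voter reports which of four proposals she considers better than the average of the four. This is a spatial agenda whose views are the $14$ non-constant sign vectors. Take seven voters with the views
\[
{+}{-}{-}{-},\quad {+}{-}{+}{-},\quad {+}{-}{-}{+},\quad {+}{+}{-}{-},\quad {-}{+}{-}{-},\quad {+}{+}{+}{-},\quad {+}{+}{-}{+}.
\]
This profile exhibits Flexible Consensus around the first view, which loses the vote on the second issue by four to three.

On the same agenda, the center of a \emph{level-1} consensus always has a weak majority on every issue. Such a profile is a sum of balls around its center, so it suffices to consider one ball. In the full cube, the ball of radius $k=0,1,2,3,4$ gives the center a margin of $1,3,3,1,0$ on each issue. Removing the two constant vectors changes this margin only if exactly one of them lies in the ball. In that case $k\in\{1,2\}$, and the margin changes by one. So condition (a) of Theorem \ref{thm:main} cannot be restated with level-1 consensus.

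\subsection{A stable agenda that is not spatial}

Suppose that a committee of two or three members is to be chosen from five candidates, with one issue per candidate. By symmetry, it suffices to consider the center $x={+}{+}{+}{-}{-}$. Fix an issue $e$. The views with two plus signs on the other four issues form pairs that differ only on $e$. Of the eight remaining views, four agree with $x$ on $e$ and four disagree. Their distances from $x$ are $1,1,3,3$ against $2,2,4,4$ if $x_e=+$, and $0,2,2,2$ against $3,3,3,5$ if $x_e=-$.

So each view that opposes $x$ can be matched with its own strictly closer view that supports $x$, and the agenda is stable. Its graph has degree three and no $4$-cycle, whereas every finite reflection group of rank three has two commuting simple reflections. Hence it is not a reflection agenda, and the spatial assumption in Theorem \ref{thm:main} cannot be dropped. (The graph is a middle-level graph; see \cite{Mar2}.)

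\section{Conclusion}

Among spatial agendas with distinct, equally weighted issues, Flexible Consensus ensures stability exactly on those that come from finite reflection groups. In this class, the exchange argument behind the known stability results is available whenever their conclusion about majorities is true. The same agendas are singled out by each distance-based rule and by maximum likelihood, and for rational data they can be recognized in polynomial time.

We have not treated weighted or repeated issues, and we have not classified the stable agendas that are not spatial. A natural next question concerns agendas in which any two views $x,z$ are joined by a path of length $d(x,z)$. Is every stable agenda of this kind a product of reflection agendas and agendas that choose $k$ or $k+1$ out of $2k+1$ candidates?

\appendix
\section*{APPENDICES}

\section{Every spatial agenda has a corner}\label{app:corner}

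\begin{proof}[Proof of Lemma \ref{lem:corner}]
Choose a small full-dimensional simplex in each region, and replace $\Omega$ by the interior of their convex hull. This does not change the agenda. Now $\Omega=\{v:\ell_i(v)>0\text{ for all }i\}$ is bounded, where the $\ell_i$ are finitely many affine functions. The function $\psi=-\sum_i\log\ell_i$ is smooth and strictly convex on $\Omega$, and it tends to infinity at the boundary.

Consider all intersections $L$ of some of the hyperplanes that meet $\Omega$, including the whole space. Let $p_L$ be the unique minimizer of $\psi$ on $L\cap\Omega$. Choose $L$ with $\psi(p_L)$ as large as possible, and put $p=p_L$ and $J=J(p)$. Since $\nabla\psi(p)$ is orthogonal to $L$, we can write
\[
\nabla\psi(p)=\sum_{e\in I}\lambda_e\nabla h_e ,
\]
where $I\subseteq J$, the gradients in the sum are linearly independent, and all $\lambda_e\ne0$. The set $I$ may be empty. By independence, some $y\in X_p$ has the sign of $\lambda_e$ on each $e\in I$. Let
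\[
Q:=\{v\in\Omega:\ y_eh_e(v)\ge0\text{ for all }e\in J\}.
\]
For $v\in Q\setminus\{p\}$, strict convexity gives
\[
\psi(v)>\psi(p)+\sum_{e\in I}\lambda_eh_e(v)\ge\psi(p).
\]

Suppose that $H_{e'}$ meets $Q$ for some $e'\notin J$. Let $p'$ minimize $\psi$ on $Q\cap H_{e'}$. Then $p'\ne p$, so $\psi(p')>\psi(p)$. Let $L'$ be the intersection of $H_{e'}$ with those $H_e$, $e\in J$, that contain $p'$. Near $p'$, the set $L'$ is contained in $Q\cap H_{e'}$. So $p'$ is a local minimizer of $\psi$ on $L'\cap\Omega$, and hence $p'=p_{L'}$. This contradicts the choice of $L$.

Therefore every $h_{e'}$ with $e'\notin J$ has constant sign on the convex set $Q$, which contains $p$. If $p\circ z=y$, then the region of $z$ lies in $Q$, and so $z=y$.
\end{proof}

\section{Triangles of spherical type cannot be mixed}\label{app:rank3}

\begin{proof}[Proof of Lemma \ref{lem:rank3}]
Let $N$ be the number of circles. At least two circles pass through every corner, so the possible types are $(2,2,c)$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$.

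\emph{Case 1: some triangle has type $(2,2,c)$.} Take a side whose two endpoints each lie on only two circles, and let $\gamma$ be its circle. The triangle across this side is bounded by the same three circles. So the two triangles together form a lune, whose interior is cut by $\gamma$ alone. Every great circle that avoids the tips of a lune cuts its interior. Hence all circles except $\gamma$ pass through the tips, and all triangles have type $(2,2,N-1)$.

\emph{Case 2: every triangle has type $(2,3,c)$ with $c\in\{3,4,5\}$.} Identify antipodal points, so that the circles become lines in the projective plane. Let $F_c$ be the number of triangles of type $(2,3,c)$, and put $F=F_3+F_4+F_5$. Let $t_k$ be the number of points on exactly $k$ lines. Each such point accounts for $2k$ corners, so
\[
4t_2=F,\qquad 6t_3=F+F_3,\qquad 8t_4=F_4,\qquad 10t_5=F_5.
\]
There are $3F/2$ edges, so Euler's formula gives $t_2+t_3+t_4+t_5=1+F/2$. Solving these equations,
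\[
F=12+4t_4+8t_5,\quad t_2=3+t_4+2t_5,\quad t_3=4+t_5,\quad F_3=12-4t_4-2t_5.
\]
In particular, $2t_4+t_5\le6$. Any two lines meet exactly once, so
\[
\binom N2=t_2+3t_3+6t_4+10t_5=15+7t_4+15t_5 .
\]
The possible values of the right side are listed below, with the triangular numbers in bold.
\[
\begin{array}{c|ccccccc}
 & t_5=0&1&2&3&4&5&6\\\hline
t_4=0&\mathbf{15}&30&\mathbf{45}&60&75&90&\mathbf{105}\\
1&22&37&52&67&82&&\\
2&29&44&59&&&&\\
3&\mathbf{36}&&&&&&
\end{array}
\]
For $(t_4,t_5)=(0,0)$, $(3,0)$ and $(0,6)$, we get $F=F_3$, $F=F_4$ and $F=F_5$ respectively, as required.

It remains to exclude $(t_4,t_5)=(0,2)$, for which $N=10$ and $t_2=7$. Let $P$ and $P'$ be the two points that lie on five lines. If no line contains both, then every line passes through one of them. The $25$ crossings of a line through $P$ with a line through $P'$ are then double points. If some line contains both, then the four other lines through $P$ cross the four other lines through $P'$ in $16$ points. Only one line remains, and it contains at most four of these points, so at least $12$ of them are double points. Both alternatives contradict $t_2=7$.
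\end{proof}

\end{document}
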